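\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\bd}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Size}{\mathrm{Size}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\he}{\widehat{e}}

\title{Each Fitted Coefficient Hides One Tie: The Size of the Residual-Bootstrap Conditional Randomization Test under Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
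\maketitle

\begin{abstract}
When the noise distribution is unknown, a conditional randomization test (CRT) on $n$ labeled samples can draw its pseudo-samples from $N$ residuals of a regression fitted on unlabeled data. Without smoothing, the resampling distribution is at total variation distance one from the truth, and the standard type-I error bound is vacuous. We determine the exact asymptotic size of the unsmoothed test, maximized over all statistics of the labeled data, in linear models with Gaussian covariates and smooth sub-Gaussian noise. If $d$ coefficients are fitted and the number of pseudo-samples diverges, the size at nominal level $\alpha$ is $\min\{1,\alpha/\PP(\mathrm{Poisson}(n^2/(2N))\le d)\}+o(1)$. Thus each fitted coefficient conceals exactly one repeated residual from every such statistic. The formula holds for least squares with $d=p\le n$ covariates and homogeneous data when $N\gg n\sqrt p$. Averaged over the number $d$ of selected variables, it holds for the Lasso on $s$-sparse sources when $N\gg ns\log(pN)$ and their heterogeneity is $o(n^{-1/2})$. For least squares we also obtain a necessary and sufficient condition for validity. The unlabeled sample size it requires is not monotone in $p$: it is $N\gg n^2$ for fixed $p$, and only $N\gg n^{4/3}$ when $p\asymp n^{2/3}$.
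\end{abstract}

\section{Introduction}\label{sec:intro}

Many questions in variable selection and causal discovery reduce to deciding whether a variable $X\in\R$ carries information about a response $Y$ beyond that in covariates $Z\in\R^p$, that is, to testing
\[
H_0: X\perp\!\!\!\perp Y\mid Z .
\]
The conditional randomization test (CRT) of \citet{candes} does so by comparing the data with pseudo-samples drawn from the law of $X|Z$. Its appeal is that the analyst may use any test statistic. We study how much of this freedom survives when the pseudo-samples come from the residual bootstrap.

\subsection{The Residual-Bootstrap CRT}\label{sec:crt}

Let $(\bd X,\bd Y,\bd Z)$ hold $n$ i.i.d.\ labeled samples, and let $(\bd X',\bd Z')$ hold $N$ unlabeled samples independent of them. The test has three steps.

\noindent\textbf{1. Fit the regression.} Compute $\hb$ from $(\bd X',\bd Z')$. Let $\he\in\R^N$ be the residual vector $\bd X'-\bd Z'\hb$, centered to have mean zero.

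\noindent\textbf{2. Resample the residuals.} Draw $J$ uniformly from $\{1,\dots,N\}^n$ and set $\widetilde{\bd X}=\bd Z\hb+\he_J$, where $\he_J=(\he_{J_1},\dots,\he_{J_n})^\top$. Independent draws of $J$ give $\widetilde{\bd X}^{(1)},\dots,\widetilde{\bd X}^{(M)}$.

\noindent\textbf{3. Rank the observed statistic.} For a statistic $T$, report
\[
p_T=\frac{1}{M+1}\Big(1+\sum_{m=1}^M\I\{T(\widetilde{\bd X}^{(m)},\bd Y,\bd Z)\ge T(\bd X,\bd Y,\bd Z)\}\Big).
\]

\subsection{The Role of Smoothing}

The usual guarantee for a CRT bounds its excess type-I error by the total variation (TV) distance between the resampling law and the true law \citep{berrett}. In Step 2 the resampling law is discrete, so this distance equals one. For this reason the CRT* procedure of \citet{zhang} adds Gaussian noise to the resampled residuals, and its authors regard that step as essential. For $s$-sparse regressions, they show that the smoothed test is asymptotically valid when $N\gg n^2s\log p$ and the unlabeled coefficients lie within $o(1/n)$ of the labeled ones.

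However, the obvious way to exploit the discreteness is to look up the stored residuals, and a statistic $T(\bd X,\bd Y,\bd Z)$ cannot do so. It sees one pseudo-sample at a time. A residual drawn twice, which we call a \emph{tie}, does not even produce two equal entries, because it is added to two different fitted values. This leads to our question: \emph{How large can the type-I error of the unsmoothed test actually be, and what determines it?}

\subsection{Hidden Ties}

Let $R=n-|\{J_1,\dots,J_n\}|$ be the number of ties, and suppose $\hb$ has $d$ nonzero entries. A tie $J_i=J_j$ gives one linear equation for these entries:
\[
\widetilde X_i-\widetilde X_j=(Z_i-Z_j)^\top\hb .
\]
If $R>d$, the pseudo-sample satisfies an overdetermined system, which real data almost surely do not. Our main finding is the converse. Under the conditions of Section~\ref{sec:main}, pseudo-samples with $R\le d$ are asymptotically indistinguishable from exact null samples, even for a statistic that knows the true model. The size of the test is therefore governed by
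\begin{equation}\label{eq:pi}
\pi(d)=\PP\big\{\mathrm{Poisson}\big(n^2/(2N)\big)\le d\big\}.
\end{equation}
Table~\ref{tab} shows the effect of a few coefficients.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccccc}
\toprule
Fitted coefficients $d$ & 0 & 1 & 2 & 3 & 5\\
\midrule
$\pi(d)$ & 0.135 & 0.406 & 0.677 & 0.857 & 0.983\\
Worst-case type-I error & 0.369 & 0.123 & 0.074 & 0.058 & 0.051\\
\bottomrule
\end{tabular}
\caption{Limits given by the size formula for $\alpha=0.05$, $n^2/(2N)\to2$, and $M\to\infty$.}
\label{tab}
\end{table}

All our results assume a linear model for $X|Z$, Gaussian covariates, and a smooth sub-Gaussian noise density, which is otherwise unknown.
\begin{itemize}
\item \emph{Exact size in high dimensions.} For the Lasso on $s$-sparse sources, with $N\gg ns\log(pN)$ and heterogeneity $o(n^{-1/2})$, we obtain the worst-case size up to $o(1)$. Here $d$ is the number of selected variables. If the statistic is also given $\hb$, the formula holds with $d=0$.
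\item \emph{A complete criterion for least squares.} For homogeneous data, $p\le n$, $p=o(N)$, and fixed $M$, the test is asymptotically valid for all statistics of the labeled data if and only if $N\gg n\sqrt p$ and $\pi(p)\to1$.
\item \emph{Oracle power.} For fixed $M$, whenever these results give validity, the test also has the power of the CRT that knows $X|Z$. In the Lasso setting, drawing the residuals without replacement achieves this with no condition on ties and no smoothing.
\end{itemize}

\subsection{Related Work}

The closest work is \citet{zhang}. Both that paper and the diffusion-based test of \citet{yang} establish validity through Theorem 4 of \citet{berrett}. Theorem 5 of \citet{berrett} shows that the TV bound is tight when the statistic is chosen with knowledge of the estimated law. It does not address statistics chosen independently of the unlabeled data. For particular statistics, such as the product of residuals, double robustness gives validity under weaker requirements on $X|Z$ \citep{niu}.

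The residual bootstrap has mostly been analyzed one statistic or process at a time \citep{freedman}. \citet{koul} and \citet{neumeyer} used smoothing for the residual empirical process, and \citet{nvk} proved that it can be dropped for that process. A supremum over all measurable statistics behaves differently, as Table~\ref{tab} shows. When nothing is fitted, the relevant scale $n^2/N$ is the classical one for sampling with replacement \citep{df80}. We are not aware of earlier work on how fitted coefficients change it.

The idea that synthetic data can fool an observer who lacks the training sample comes from sample amplification \citep{axelrod20,axelrod24}, as does the resulting gain of $\sqrt p$ over $p$. A CRT needs more than a correct marginal law for one pseudo-sample, since all pseudo-samples share one fit. Our treatment of the Lasso uses the familiar parametrization by its optimality conditions \citep{zhou,lee} and an entropy argument in the manner of \citet{csiszar}.

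Section~\ref{sec:main} states the results and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the Supplementary Materials that follow.

\section{Worst-Case Analysis of the Residual-Bootstrap CRT}\label{sec:main}

\subsection{Model and Conditions}

The unlabeled data consist of a fixed number $K$ of datasets, of sizes $n_1+\dots+n_K=N$. One of them may be a training split of the labeled cohort. As in \citet{zhang},
\[
\bd X=\bd Z\beta+\bd\epsilon,\qquad \bd X^{(k)}=\bd Z^{(k)}w^{(k)}+\bd\epsilon^{(k)},\quad k=1,\dots,K,
\]
and $(\bd X',\bd Z',\bd\epsilon')$ stacks the $K$ datasets. Heterogeneity is measured by $h=\max_k\|w^{(k)}-\beta\|_2$. Limits are taken as $n\to\infty$. The dimension, the coefficients, the covariance matrix, and the law of $Y$ may all vary with $n$. We impose two conditions throughout.
\begin{enumerate}
\item[(A1)] All covariate vectors are i.i.d.\ $\mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[c_0,1/c_0]$ for a constant $c_0>0$.
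\item[(A2)] All noise terms are i.i.d.\ and independent of the covariates. Their density $f=e^{-\psi}$ is fixed and sub-Gaussian, with mean zero and variance $\sigma^2$. Moreover, $\psi\in C^2(\R)$ and $|\psi''|\le L$.
\end{enumerate}
Condition (A2) allows skewed and multimodal noise. For example, it covers any centered bounded variable plus an independent Gaussian.

Fix $\alpha\in(0,1)$, and let $M=M_n$ be any sequence for which $\alpha(M+1)$ is an integer. For any given null distribution, define
\[
\Size=\sup_T\PP_{H_0}(p_T\le\alpha).
\]
The supremum is over all measurable $T(\bd X,\bd Y,\bd Z)$. Such a statistic may refit any model on each pseudo-sample and may depend on the true $\beta$, $\Sigma$, and $f$. Let $\Size^+$ be the supremum over the larger class of statistics $T(\bd X,\bd Y,\bd Z,\hb)$. Finally, put
\[
H(x)=\E\min\{1,V/x\},\qquad V\sim\mathrm{Beta}\big(\alpha(M+1),(1-\alpha)(M+1)\big),
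\]
with $H(0)=1$. The function $H$ decreases strictly on $[0,1]$ to $H(1)=\alpha$, and $H(x)\to\min\{1,\alpha/x\}$ uniformly as $M\to\infty$.

\subsection{The Lasso Hides One Tie per Selected Variable}

Let $\hb$ minimize $(2N)^{-1}\|\bd X'-\bd Z'b\|_2^2+\lambda\|b\|_1$. Write $\hs=\|\hb\|_0$ and $\ell=\log(pN)$, and assume the following.
\begin{enumerate}
\item[(A3)] For some $s\ge1$, $\max_k\|w^{(k)}\|_0\le s$ and $N\gg ns\ell$. Also $h=o(n^{-1/2})$, and $\lambda=C_0\sqrt{\ell/N}$ for a sufficiently large constant $C_0$.
\end{enumerate}

\begin{theorem}\label{thm:lasso}
Under (A1)--(A3), the unsmoothed residual-bootstrap CRT based on the Lasso satisfies
\[
\Size=\E\,H\big(\pi(\hs)\big)+o(1),\qquad \Size^+=H\big(e^{-n^2/(2N)}\big)+o(1).
\]
\end{theorem}

Theorem~\ref{thm:lasso} allows $p\gg N$ and requires neither support recovery nor a minimum signal strength. A falsely selected variable hides a tie just as well as a true one. The count $\hs$ is also the standard unbiased estimate of the degrees of freedom of the Lasso \citep{zou}.

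The second formula shows that the protection disappears once $\hb$ is revealed, since ties are then visible in $\widetilde{\bd X}-\bd Z\hb$. Even so, $\Size^+\to\alpha$ whenever $N\gg n^2$. At the sample sizes required by \citet{zhang}, the Lasso-based test therefore needs no smoothing for either class of statistics.

\subsection{More Covariates Can Restore Type-I Error Control}

For least squares, $\hs=p$ almost surely, and we can describe the whole region of validity.

\begin{theorem}\label{thm:ols}
Assume (A1), (A2), $h=0$, $1\le p\le n$, and $p=o(N)$. Let $\hb$ be the least squares estimator.
\begin{enumerate}
\item[(a)] If $N\gg n\sqrt p$, then $\Size=H(\pi(p))+o(1)$.
\item[(b)] For fixed $M$, $\Size\to\alpha$ if and only if $N\gg n\sqrt p$ and $\pi(p)\to1$.
\end{enumerate}
\end{theorem}

The two requirements in (b) pull in opposite directions. Additional covariates increase the estimation error, but they also hide more ties. Three regimes result.
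\begin{itemize}
\item \emph{Fixed $p$.} Validity is equivalent to $N\gg n^2$.
\item \emph{$1\ll p\ll n^{2/3}$.} There is a sharp transition at $N=n^2/(2p)$. If $N\sim cn^2/p$, the size tends to $\alpha$ for $c>1/2$ and to $1$ for $c<1/2$.
\item \emph{$n^{2/3}\lesssim p\le n$.} Validity is equivalent to $N\gg n\sqrt p$.
\end{itemize}
The weakest requirement is $N\gg n^{4/3}$, at $p\asymp n^{2/3}$. In all three regimes the TV distance in the bound of \citet{berrett} equals one.

\subsection{Resampling Residuals Preserves Power}

Let $p_T^*$ be the $p$-value of the oracle CRT, which draws from the true law of $\bd X|\bd Z$. We compare it with the test above and with two modifications of Step 2.

\begin{theorem}\label{thm:power}
Fix $M$, and let the law of $Y|X,Z$ be arbitrary. Then
\[
\sup_T\big|\PP(p_T\le\alpha)-\PP(p_T^*\le\alpha)\big|\to0
\]
in each of the following cases.
\begin{enumerate}
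\item[(a)] The conditions of Theorem~\ref{thm:lasso} or Theorem~\ref{thm:ols}(a) hold, and $\pi(\hs)\to1$ in probability.
\item[(b)] The conditions of Theorem~\ref{thm:lasso} hold, and within each pseudo-sample the indices $J_1,\dots,J_n$ are drawn without replacement.
\item[(c)] The conditions of Theorem~\ref{thm:lasso} hold, and independent $\mathcal N(0,a_n^2)$ noise is added to each resampled residual, where $n^2\sqrt{\log n}/N^2\ll a_n\ll n^{-1/4}$.
\end{enumerate}
In (b) and (c), the statistic may also depend on $\hb$.
\end{theorem}

Part (b) gives a valid test with oracle power under $N\gg ns\log(pN)$ and $h=o(n^{-1/2})$, with no bandwidth to choose. Part (c) gives the same conclusion for the smoothed test if, in addition, $N\gg n^{9/8}(\log n)^{1/4}$. The corresponding conditions of \citet{zhang} are $N\gg n^2s\log p$ and heterogeneity $o(1/n)$ in the $\ell_1$ norm. Their TV bound does cover one class that our results do not, namely statistics that depend on the entire unlabeled dataset.

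\section{Conclusion}\label{sec:conclusion}

In the models considered here, the worst-case type-I error of the unsmoothed residual-bootstrap CRT is set by comparing the number of ties with the number of fitted coefficients. The discreteness of the bootstrap law has no further asymptotic effect.

Our results concern hold-out fitting by least squares or by the pooled Lasso. We have not analyzed in-sample training or the correction stage of the Trans-Lasso used in CRT*. The statistic attaining $\Size$ searches over supports and tie patterns, and it remains open whether a polynomial-time statistic can do as well when $\hs$ grows.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

Section~\ref{s:hide} shows that a tiny Gaussian perturbation of $d$ coefficients hides $d$ ties. Sections~\ref{s:lasso} and~\ref{s:ols} show that the Lasso and least squares already contain such a perturbation, and that a small subsample of their residuals behaves like fresh noise. Sections~\ref{s:key} and~\ref{s:thms} combine these facts.

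\section{Notation and Preliminary Lemmas}

Constants $C$ depend only on $c_0$, $f$, $K$, and $C_0$. We write $U\approx U'$ if the TV distance between the laws of $U$ and $U'$ tends to zero. The norm $\|\cdot\|$ is Euclidean, and $\xi_S$ is the vector $\xi$ with the entries outside $S$ set to zero. Let $u=\hb-\beta$. The variables $e_1,\dots,e_N$ are i.i.d.\ with density $f$, and $I$ is a uniformly random ordered list of $2n$ distinct indices in $\{1,\dots,N\}$. Both are independent of everything else.

Let $\epsilon\sim f$. By (A2), $|\psi(y+t)-\psi(y)-t\psi'(y)|\le Lt^2/2$. Together with $\int f(y-t)\,dy=1$, this gives the first bound below, and the first bound gives the second:
\begin{equation}\label{eq:score}
\E e^{t\psi'(\epsilon)}\le e^{Lt^2/2},\qquad \E\{f(\epsilon+t)/f(\epsilon)\}^{\pm2}\le e^{3Lt^2}.
\end{equation}
Hence $\E\psi'(\epsilon)=0$ and $\E\psi'(\epsilon)^2\le L$. Also $f'$ and $f''$ are integrable, so $f$ is bounded, $\int f''=0$, and $\E\epsilon\psi'(\epsilon)=1$.

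\begin{lemma}\label{lem:shift}
Let $\bd\epsilon\sim f^{\otimes m}$.
\begin{enumerate}
\item[(i)] For $a\ge1/2$ and $y\in\R^m$, $\TV(a\bd\epsilon+y,\bd\epsilon)\le C(\sqrt m\,|a-1|+\|y\|)$.
\item[(ii)] Let $g:\R^m\to[0,1]$, $G(y)=\E g(y+\bd\epsilon)$, $A\in\R^{m\times d}$, and $\xi\sim\mathcal N(0,\mathbf I_d)$. Then
\[
|\E G(A\xi)-G(0)|\le C\|AA^\top\|_{\mathrm F},\qquad \operatorname{Var}G(A\xi)\le L\|A\|_{\mathrm{op}}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Kullback--Leibler (KL) divergence in coordinate $i$ is
\[
\E\{\psi(a\epsilon+y_i)-\psi(\epsilon)\}-\log a\le a-1-\log a+\tfrac L2\{\sigma^2(a-1)^2+y_i^2\}.
\]
Sum over $i$ and apply Pinsker's inequality.

(ii) Put $\Omega=AA^\top$. By the heat equation, $\frac{d}{dt}\E G(\sqrt tA\xi)=\frac12\E\sum_{i,j}\Omega_{ij}\partial_{ij}G(\sqrt tA\xi)$. Moreover,
\[
\sum_{i,j}\Omega_{ij}\partial_{ij}G(y)=\E\Big[g(y+\bd\epsilon)\Big\{2\sum_{i<j}\Omega_{ij}\psi'(\epsilon_i)\psi'(\epsilon_j)+\sum_i\Omega_{ii}\frac{f''}{f}(\epsilon_i)\Big\}\Big].
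\]
The summands in braces are orthogonal in $L^2$, so Cauchy--Schwarz gives the first bound. Similarly, $\|\nabla G(y)\|=\|\E g(y+\bd\epsilon)\psi'(\bd\epsilon)\|\le\sqrt L$, and the Gaussian Poincar\'e inequality gives the second.
\end{proof}

\begin{lemma}\label{lem:poisson}
If $d_n\ge1$ and $N\gg n\sqrt{d_n}$, then $\max_{0\le d\le d_n}|\PP(R\le d)-\pi(d)|\to0$.
\end{lemma}

\begin{proof}
Let $\nu=n^2/(2N)$, and let $R'$ count the pairs $i<j$ with $J_i=J_j$. The indicators of these events are pairwise independent, and each is independent of the family indexed by pairs disjoint from its own. The Chen--Stein bound \citep[Theorem 1]{agg} therefore gives $\TV(R',\mathrm{Poisson}(\nu))\le Cn/N$. Also, $R'-R$ is nonnegative and at most the number of coincident triples, so $\E(R'-R)\le n^3/N^2$.

By passing to subsequences, it suffices to treat two cases. If $N\gg n^{4/3}$, then $R'-R=o_\PP(\sqrt\nu)$. The claim follows because Poisson point masses are at most $C/\sqrt\nu$. If $N=O(n^{4/3})$, then $R/\nu\to1$ in probability and $d_n=o(N^2/n^2)=o(\nu)$. Both probabilities then tend to zero.
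\end{proof}

\section{Hiding the Ties}\label{s:hide}

Call $j$ a \emph{repeat} if $J_j=J_i$ for some $i<j$, and call the least such $i$ its \emph{parent}. All other indices are \emph{roots}. The \emph{pattern} records the repeats and their parents. Let $R_j$ and $m_j$ be the numbers of repeats and roots before $j$. Given the pattern before $j$, each earlier root is the parent of $j$ with probability $1/N$.

We generate $e_J$ from i.i.d.\ variables $\zeta_1,\dots,\zeta_n\sim f$, independent of the pattern. A root $i$ and all its repeats receive the value $\zeta_i$. Fix $b=C\sqrt{\log n}$ such that $\PP(|\zeta_1|>b)\le n^{-2}$.

\begin{lemma}\label{lem:hide}
Let $A\in\R^{n\times d}$ have i.i.d.\ centered Gaussian rows $A_i$, whose covariance has eigenvalues in $[c_0,1/c_0]$. Let $\xi\sim\mathcal N(0,\mathbf I_d)$, and let $A,\xi,e,J$ be independent. Suppose $v=v_n>0$ and
\begin{equation}\label{eq:v}
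n/N\to0,\qquad v^2nd\log n\to0,\qquad \kappa^2:=\frac{n\sqrt{\log n}}{N^{3/2}v}\to0 .
\end{equation}
For measurable $g(x)=g(x;A)\in[0,1]$, write $\bar g=\int g(x)f^{\otimes n}(x)\,dx$. Then, uniformly in $g$,
\[
\E\Big|\E\big[\{g(vA\xi+e_J)-\bar g\}\,\I\{R\le d\}\,\big|\,A,\xi\big]\Big|\to0 .
\]
\end{lemma}

\begin{proof}
For $d=0$ the expression is zero, so let $d\ge1$.

\smallskip\noindent\textbf{Step 1: Removing the shifts of the roots.}
For a repeat $j$ with parent $i$, define the offset $\delta_j=v(A_j-A_i)^\top\xi$. Set $x'_j=\zeta_i+\delta_j$ for such $j$, and $x'_i=\zeta_i$ for roots. The vector $vA\xi+e_J$ is obtained by the same rule after replacing each root value $\zeta_i$ by $\zeta_i+vA_i^\top\xi$. Given $A$, $\xi$, and the pattern, Lemma~\ref{lem:shift}(i) bounds the TV distance between the two vectors by $Cv\|A\xi\|$. This has mean $O(v\sqrt{nd})=o(1)$, so we may work with $x'$.

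\smallskip\noindent\textbf{Step 2: Truncation.}
Let $\Pi_j$ be the projection onto the orthogonal complement of the vectors $A_l-A_{\mathrm{parent}(l)}$, over repeats $l<j$. For a root $i<j$, put $\gamma_{ij}=\|\Pi_j(A_j-A_i)\|$. Call $(i,j)$ \emph{admissible} if $R_j\le d-2$, or if $R_j=d-1$ and $\gamma_{ij}\ge\kappa$.

Suppose $R_j<d$, and condition on the pattern and on $A_1,\dots,A_{j-1}$. Since $\Pi_j$ has rank at least $d-R_j$, Anderson's inequality shows that $\gamma_{ij}^2$ stochastically dominates $c_0\chi^2_{d-R_j}$. Consequently,
\begin{equation}\label{eq:gamma}
\E\Big[\frac{\I\{(i,j)\text{ admissible}\}}{\gamma_{ij}}\,\Big|\,\text{pattern}\Big]\le\frac{C}{\kappa\sqrt{d-R_j}} .
\end{equation}
For the same reason, the $d$th repeat and its parent are inadmissible with probability at most $C\kappa$.

Call a repeat $j$ with parent $i$ \emph{regular} if $(i,j)$ is admissible, $|\zeta_i|\le b$, and $|\delta_j|\le n^{-1/2}$. Set $x_j=x_j'$ for regular repeats, and $x_j=\zeta_j$ for all other indices. Since $v\max_i|A_i^\top\xi|=O_\PP(v\sqrt{d\log n})=o_\PP(n^{-1/2})$, we have $\PP(x\ne x',\,R\le d)\to0$. We may therefore work with $x$.

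\smallskip\noindent\textbf{Step 3: Conditional densities under a bounded tilt.}
Let $\varphi=\varphi(A,\xi,R)$ take values in $[1,2]$. Given $A$, let $\PP^\varphi$ be the law with density $\varphi/\E(\varphi|A)$ with respect to the original law. Under $\PP^\varphi$, the $\zeta_i$ are still i.i.d.\ with density $f$, and independent of $\xi$ and the pattern.

Let $\mathcal G_j$ be generated by the pattern before $j$ and the offsets of the repeats before $j$. Under the original law, $\xi$ given $\mathcal G_j$ is Gaussian with covariance $\Pi_j$. Thus the event ``$j$ has parent $i$ and $\delta_j\in dt$'' has conditional density $N^{-1}$ times a normal density with standard deviation $v\gamma_{ij}$. Tilting multiplies conditional probabilities by at most $2$. Let $q_{ij}(t)$ be the tilted density, set to zero if $|t|>n^{-1/2}$ or if $(i,j)$ is inadmissible. For admissible $(i,j)$,
\[
\int q_{ij}\le\frac2N,\qquad \sup q_{ij}\le\frac1{Nv\gamma_{ij}} .
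\]
The values $x_1,\dots,x_{j-1}$ are determined by $\mathcal G_j$ and $\zeta_1,\dots,\zeta_{j-1}$. Given this larger collection, $x_j$ has density $f+\sum_iD_{ij}$. The sum is over roots $i<j$, and
\[
D_{ij}(y)=\I\{|\zeta_i|\le b\}\Big\{q_{ij}(y-\zeta_i)-f(y)\int q_{ij}\Big\}.
\]

\smallskip\noindent\textbf{Step 4: The divergence bound.}
Write $\|D\|_f^2=\int D^2/f$. Given $\mathcal G_j$, the functions $D_{ij}$ are independent across $i$. For $|z|\le b$ and $|t|\le n^{-1/2}$ we have $f(z)/f(z+t)\le C$, because $|\psi'(z)|\le Cb$. Hence
\[
\E^\varphi\big[\|D_{ij}\|_f^2\,\big|\,\mathcal G_j\big]\le\int_{-b}^b\!\int q_{ij}(t)^2\frac{f(z)}{f(z+t)}\,dt\,dz\le\frac{Cb\,\I\{(i,j)\text{ admissible}\}}{N^2v\gamma_{ij}} .
\]
With $\bar f=f\,\I_{[-b,b]}$, the conditional mean of $D_{ij}$ is $\int q_{ij}(t)\{\bar f(\cdot-t)-f\int\bar f\}\,dt$. For $|t|\le n^{-1/2}$,
\[
\Big\|\bar f(\cdot-t)-f\!\int\!\bar f\Big\|_f\le\|f(\cdot-t)-f\|_f+\|(f-\bar f)(\cdot-t)\|_f+n^{-2}\le Cn^{-1/2}.
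\]
Here the first norm is $O(|t|)$ by \eqref{eq:score}. The square of the second is $\E[\I\{|\epsilon|>b\}f(\epsilon)/f(\epsilon+t)]$, which is at most $C/n$ by \eqref{eq:score} and Cauchy--Schwarz. The conditional mean of $\sum_iD_{ij}$ therefore has squared norm at most $Cn/N^2$.

Apply the chain rule and convexity for KL divergence, followed by $\KL\le\chi^2$. Then use $\E^\varphi(\cdot)\le2\E(\cdot|A)$ for nonnegative variables, average over $A$, and use \eqref{eq:gamma}. This yields
\[
\E\,\KL\big(\PP^\varphi(x\in\cdot)\,\big\|\,f^{\otimes n}\big)\le\frac{Cn^2}{N^2}+\frac{Cb}{\kappa Nv}\,\E\sum_{j:\,R_j<d}\frac{m_j/N}{\sqrt{d-R_j}} .
\]
Since $m_j/N$ is the conditional probability that $j$ is a repeat, the last expectation equals
\[
\E\sum_{0\le k<\min(R,d)}(d-k)^{-1/2}\le2\,\E\sqrt R\le2n/\sqrt N .
\]
The expected divergence is thus $O(n^2/N^2+\kappa)$. By Pinsker's inequality, $\E[\varphi\{g(x)-\bar g\}]\to0$ uniformly in $\varphi$ and $g$.

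\smallskip\noindent\textbf{Step 5: Choosing the tilt.}
Let $\varsigma(A,\xi)$ be the sign of $\E[\{g(x)-\bar g\}\I\{R\le d\}\mid A,\xi]$. Apply Step 4 to $\varphi_\pm=(3\pm\varsigma\I\{R\le d\})/2$ and subtract.
\end{proof}

A simpler version of this argument handles explicit smoothing.

\begin{lemma}\label{lem:smooth}
Let $U\sim\mathcal N(0,\mathbf I_n)$ be independent of $(e,J)$. If $n^2\sqrt{\log n}/N^2\ll a\ll n^{-1/4}$, then $e_J+aU\approx(e_1,\dots,e_n)$.
\end{lemma}

\begin{proof}
Let $\phi_a$ be the $\mathcal N(0,a^2)$ density and $f_a=f*\phi_a$. Jensen's inequality gives $f_a\ge e^{-La^2/2}f$. Give a repeat $j$ the value $\zeta_j$ whenever its parent $i$ has $|\zeta_i|>b$. This changes the vector with probability at most $1/n$.

Given the pattern and the values of $\zeta$ and $U$ before $j$, coordinate $j$ now has density $f_a+\sum_iD_i$. The sum is over roots $i<j$, and $D_i=N^{-1}\I\{|\zeta_i|\le b\}\{\phi_a(\cdot-\zeta_i)-f_a\}$. Since $ab\to0$,
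\[
\E\|D_i\|_{f_a}^2\le\frac{Cb}{N^2}\int\phi_a(t)^2e^{Cb|t|+Lt^2/2}\,dt\le\frac{Cb}{N^2a}.
\]
Since $(f-\bar f)*\phi_a\le f_a$, we also have $\|\E D_i\|_{f_a}^2\le N^{-2}n^{-2}$. As in Step 4, the KL divergence from $f_a^{\otimes n}$ is at most $Cn^2b/(N^2a)+n/N^2=o(1)$. Finally, $\TV(f_a^{\otimes n},f^{\otimes n})\le Ca^2\sqrt n$ by Lemma~\ref{lem:shift}(ii).
\end{proof}

\section{Decoupling the Lasso from Its Residuals}\label{s:lasso}

\begin{lemma}\label{lem:lasso}
Assume (A1)--(A3). Let $S$ be the support of $\hb$, and let $u^\circ$ be $u$ with its entries in $S$ rounded to the grid $N^{-2}\mathbb Z$. Put $v=N^{-1}\sqrt{n/s}$, and let $\xi\sim\mathcal N(0,\mathbf I_p)$ be independent of everything else. Then $\PP(\hs\le\bar s)\to1$ for some $\bar s=Cs$, $\|u\|+\|u^\circ\|=o_\PP(n^{-1/2})$, and
\begin{equation}\label{eq:decouple}
(S,\,u,\,\he_I)\approx\big(S,\,u^\circ+v\xi_S,\,(e_1,\dots,e_{2n})\big).
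\end{equation}
\end{lemma}

\begin{proof}
Almost surely the Lasso solution is unique and its active columns are linearly independent \citep{tibshirani}. Write $\mu=\bd X'-\bd\epsilon'$, which is a function of $\bd Z'$, and $r=\bd X'-\bd Z'\hb$.

\smallskip\noindent\textbf{Step 1: Standard bounds.}
The vector $\bar w=\sum_kn_kw^{(k)}/N$ is $Ks$-sparse. Each entry of $\bd Z'^\top(\bd X'-\bd Z'\bar w)$ has mean zero and is a sum of $N$ independent, uniformly sub-exponential variables. By Bernstein's inequality, all entries are at most $N\lambda/2$ in absolute value with probability tending to one. Since $s\ell=o(N)$, the Gaussian design satisfies the restricted eigenvalue condition with probability tending to one. On these events,
\[
\|\hb-\bar w\|^2+N^{-1}\|\bd Z'(\hb-\bar w)\|^2\le Cs\lambda^2
\]
\citep[Theorems 7.13, 7.16, and 7.20]{wainwright}. As $\|\bar w-\beta\|\le h$, this gives $\|u\|=o_\PP(n^{-1/2})$ and $\|\bd Z'\hb-\mu\|^2=O_\PP(s\ell+Nh^2)$.

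For any fixed $C'$, a union bound gives $\max_{|S'|\le C's}\|\bd Z'_{S'}\|_{\mathrm{op}}^2\le4N/c_0$ with probability tending to one. For $S'\subset S$ with $|S'|\le C's$, the optimality conditions then imply
\[
|S'|N^2\lambda^2/4\le\|\bd Z_{S'}'^\top\bd Z'(\hb-\bar w)\|^2\le CN^2s\lambda^2,
\]
where $C$ does not depend on $C'$. Taking $C'$ large shows that $\hs\le\bar s=Cs$. The bound on $u^\circ$ follows.

\smallskip\noindent\textbf{Step 2: The active coefficients absorb a small perturbation.}
Fix $\bd Z'$ and a sign vector $\varsigma$ with support $S$. The responses for which $\operatorname{sign}\hb=\varsigma$ are exactly the vectors $r+\bd Z'_S\theta$ with
\[
\bd Z_S'^\top r=N\lambda\varsigma_S,\qquad\|\bd Z_{S^c}'^\top r\|_\infty\le N\lambda,\qquad\operatorname{sign}\theta=\varsigma_S .
\]
Here $\theta$ is the vector of active coefficients. This set is a product in $(r,\theta)$, and the parametrization has constant Jacobian. Given $(\bd Z',\varsigma,r)$, the vector $\theta$ therefore has a density $\rho(\theta)\propto f^{\otimes N}(r+\bd Z'_S\theta-\mu)$ on an open orthant.

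Along a line in coordinate direction $l$, the jump of $\rho$ at the boundary of the orthant is at most the integral of $|\partial_l\rho|$ over the half-line inside it. A shift by $t$ in that direction thus changes the law by at most $|t|\int|\partial_l\rho|$ in TV. At the realized $\theta$, $\partial_l\log\rho$ is the $l$th entry of $-\bd Z'^\top\psi'(\bd\epsilon')$. Shifting one coordinate at a time gives
\begin{align*}
\TV\big((S,u,r),(S,u+v\xi_S,r)\big)&\le\PP(\hs>\bar s)+v\bar s\,\E\|\bd Z'^\top\psi'(\bd\epsilon')\|_\infty\\
&\le o(1)+Cvs\sqrt{N\ell}=o(1).
\end{align*}
We used that $\bd Z'^\top\psi'(\bd\epsilon')$ is Gaussian given $\bd\epsilon'$. Replacing $u+v\xi_S$ by $u^\circ+v\xi_S$ costs a further $o(1)+\sqrt{\bar s}N^{-2}/v=o(1)$. Since $\he$ is a function of $r$, it remains to prove that $(S,u^\circ,\he_I)\approx(S,u^\circ,(e_1,\dots,e_{2n}))$.

\smallskip\noindent\textbf{Step 3: A density bound for the residuals.}
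Let $P_{\bd1}$ and $P_S$ be the projections onto the constant vectors and the span of $\bd Z'_S$. The vector
\[
t=\bd\epsilon'-\he=P_{\bd1}\bd\epsilon'+(\mathbf I-P_{\bd1})(\bd Z'\hb-\mu)
\]
lies in $\operatorname{span}(\bd Z'_S,\mu,\bd1)$ and satisfies $\|t\|^2=O_\PP(s\ell+Nh^2)$. By \eqref{eq:score}, $\psi'(\bd\epsilon')$ has independent centered sub-Gaussian entries. A net argument and a union bound show that its projection onto this span has norm $O_\PP(\sqrt{s\ell})$, simultaneously for all $|S|\le\bar s$. Therefore
\[
\sum_j\{\psi(\he_j)-\psi(\epsilon'_j)\}\le|t^\top\psi'(\bd\epsilon')|+L\|t\|^2/2=o_\PP(N/n).
\]
Hence, for a deterministic $0\le\Gamma=o(N/n)$, the following event has probability tending to one:
\[
\mathcal E=\{\hs\le\bar s,\ \|u\|\le1,\ \|\bd\epsilon'\|\le N,\ f^{\otimes N}(\bd\epsilon')\le e^\Gamma f^{\otimes N}(\he)\}.
\]

On $\mathcal E$, the label $\Lambda=(\operatorname{sign}\hb,u^\circ)$ takes at most $e^{Cs\ell}$ values. Fix $\bd Z'$ and one value $\Lambda_0$. On $\{\Lambda=\Lambda_0\}$ we have $\he=Q\bd\epsilon'+\text{constant}$, where $Q=(\mathbf I-P_{\bd1})(\mathbf I-P_S)$. Let $\mathcal V=\operatorname{span}(\bd Z'_S,\bd1)$ and $q=\dim\mathcal V\le\bar s+1$. The map $Q$ fixes $\mathcal V^\perp$ pointwise and maps $\mathcal V$ into itself, so $QQ^\top\succeq P_{\mathcal V^\perp}$.

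By Cauchy--Binet, the principal minors of $P_{\mathcal V^\perp}$ of order $N-q$ sum to one. There is thus a set $\mathcal B$ of $N-q$ indices with $\det(QQ^\top)_{\mathcal B\mathcal B}\ge N^{-q}$. The fibers of $\bd\epsilon'\mapsto\he_{\mathcal B}$ are $q$-dimensional affine spaces, and each meets $\{\|\bd\epsilon'\|\le N\}$ in volume at most $(2N)^q$. Integrating over them bounds the sub-probability density of $\he_{\mathcal B}$ on $\mathcal E\cap\{\Lambda=\Lambda_0\}$ by
\[
N^{q/2}(2N)^q\|f\|_\infty^qe^\Gamma f^{\otimes(N-q)}\le e^{\Gamma+Cs\ell}f^{\otimes(N-q)} .
\]

\smallskip\noindent\textbf{Step 4: Subsampling.}
Let $\varpi=\PP(\mathcal E,\Lambda=\Lambda_0\mid\bd Z')$. Given $\bd Z'$ and this event, the KL divergence of $\he_{\mathcal B}$ from $f^{\otimes(N-q)}$ is at most $\Gamma+Cs\ell+\log(1/\varpi)$. Summing over labels gives $\sum\varpi\log(1/\varpi)\le Cs\ell$.

KL divergence from a product measure is superadditive over disjoint blocks of coordinates. Choose $\lfloor(N-q)/(2n)\rfloor$ disjoint random blocks of size $2n$ in $\mathcal B$. The expected divergence of one block, averaged over labels with weights $\varpi$, is then at most $Cn(\Gamma+s\ell)/N=o(1)$. Finally, $\PP(I\not\subset\mathcal B)\le2nq/N=o(1)$. Pinsker's inequality gives $(\Lambda,\he_I)\approx(\Lambda,(e_1,\dots,e_{2n}))$.
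\end{proof}

\section{Decoupling Least Squares from Its Residuals}\label{s:ols}

Least squares pseudo-samples are unchanged by an invertible linear transformation of the covariates. We therefore take $\Sigma=\mathbf I_p$ whenever least squares is considered.

\begin{lemma}\label{lem:ols}
Under the conditions of Theorem~\ref{thm:ols}(a), $(u,\he_I)\approx(\tau\xi,(e_1,\dots,e_{2n}))$. Here $\tau$ and $\xi\sim\mathcal N(0,\mathbf I_p)$ are independent, and $N\tau^2\to\sigma^2$ in probability.
\end{lemma}

\begin{proof}
By exchangeability, take $I=(1,\dots,2n)$. Write $\bd Z'=OW^{1/2}$, where $O$ is a uniform orthonormal frame independent of the Wishart matrix $W=\bd Z'^\top\bd Z'$. Put $P=OO^\top$ and $B=\|P\bd\epsilon'\|^2/\|\bd\epsilon'\|^2$. We have $u=W^{-1/2}O^\top\bd\epsilon'$, and $1/(y^\top W^{-1}y)\sim\chi^2_{N-p+1}$ for every unit vector $y$. Rotational invariance then gives the joint representation
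\begin{equation}\label{eq:rep}
u=\|\bd\epsilon'\|\sqrt{B/\chi}\;\omega,\qquad P\bd\epsilon'=B\bd\epsilon'+\sqrt{B(1-B)}\,\|\bd\epsilon'\|\frac{\eta-\varrho\bd\epsilon'}{\|\eta-\varrho\bd\epsilon'\|},\qquad\varrho=\frac{\eta^\top\bd\epsilon'}{\|\bd\epsilon'\|^2}.
\end{equation}
Here $B\sim\mathrm{Beta}(p/2,(N-p)/2)$, $\chi\sim\chi^2_{N-p+1}$, $\eta\sim\mathcal N(0,\mathbf I_N)$, and $\omega$ is uniform on the unit sphere of $\R^p$. These variables and $\bd\epsilon'$ are mutually independent.

It follows that $\he_j=a_0+a_1\epsilon'_j+a_2\eta_j$, where $a_0,a_1,a_2$ are functions of $B$ and
\[
\Theta=\sum_{j=1}^N(\epsilon'_j,\ \eta_j,\ \epsilon_j'^2,\ \epsilon'_j\eta_j,\ \eta_j^2).
\]
Since $B=O_\PP(p/N)$ and $\varrho=O_\PP(N^{-1/2})$, we have $a_0=O_\PP(N^{-1/2})$ and $|a_1-1|+a_2^2=O_\PP(p/N)$.

We use Prokhorov's central limit theorem in its multivariate form \citep{bally}. It states that normalized i.i.d.\ sums with finite nonsingular covariance converge in TV if some partial sum has an absolutely continuous component. No nonzero linear combination of the five monomials in $\Theta$ is constant. A sum of five terms is therefore a polynomial map of full rank almost everywhere, so it has a density, and the theorem applies.

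The first $2n=o(N)$ centered terms contribute $o_\PP(\sqrt N)$ to $\Theta$. Conditionally on $(\epsilon'_j,\eta_j)_{j\le2n}$, the standardized $\Theta$ thus converges in TV, in probability, to its unconditional Gaussian limit. At TV cost $o(1)$, we may therefore take these $2n$ pairs to be independent of $(\Theta,B,\chi,\omega)$, and hence of $(u,a_0,a_1,a_2)$. By Lemma~\ref{lem:shift}, the conditional law of $\he_I$ is then within
\[
C\sqrt n\,(|a_0|+|a_1-1|+a_2^2)=O_\PP\big(\sqrt{n/N}+p\sqrt n/N\big)=o_\PP(1)
\]
of $f^{\otimes2n}$. The last step uses $p\le n$.

Finally, $\sqrt{NB}\,\omega$ has the law of $p$ coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\R^N$. This law is within $O(p/N)$ of $\mathcal N(0,\mathbf I_p)$ in TV \citep{df87}. Take $\tau^2=\|\bd\epsilon'\|^2/(N\chi)$.
\end{proof}

\section{Convergence of Bootstrap Probabilities}\label{s:key}

Let $\widetilde{\bd\epsilon}=\widetilde{\bd X}-\bd Z\beta$, and let $\E^*$ average over the resampling only. For measurable $g(x)=g(x;\bd X,\bd Y,\bd Z)\in[0,1]$, put $\bar g=\int g(x)f^{\otimes n}(x)\,dx$.

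\begin{proposition}\label{prop:key}
The following hold uniformly in $g$, for any law of $Y|X,Z$.
\begin{enumerate}
\item[(a)] Under the conditions of Theorem~\ref{thm:lasso} or~\ref{thm:ols}(a), $\E\big|\E^*[\{g(\widetilde{\bd\epsilon})-\bar g\}\I\{R\le\hs\}]\big|\to0$.
\item[(b)] In cases (b) and (c) of Theorem~\ref{thm:power}, $\E|\E^*g(\widetilde{\bd\epsilon})-\bar g|\to0$, even if $g$ also depends on $\hb$.
\end{enumerate}
\end{proposition}

\begin{proof}
Represent $(\bd X,\bd Y)$ as a function of $\bd Z$ and an independent uniform variable, and condition on the latter. We may thus assume that $g$ depends on the labeled data only through $\bd Z$. The same device allows the function in Lemma~\ref{lem:hide} to depend on all of $\bd Z$ when $A$ consists of some of its columns.

\smallskip\noindent\textbf{Step 1: A common representation.}
For the Lasso, \eqref{eq:decouple} holds, and $v=N^{-1}\sqrt{n/s}$ satisfies \eqref{eq:v} uniformly over $d\le\bar s$.

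For least squares, consider first a subsequence on which $N<n\log^2n$. Then $p=o(\log^4n)$, so $\PP(R\le p)\to0$ by Lemma~\ref{lem:poisson}, and (a) is trivial. If $N\ge n\log^2n$, the condition $N\gg n\sqrt p$ lets us choose
\[
n\sqrt{\log n}/N^{3/2}\ll v\ll\min\{N^{-1/2},(np\log n)^{-1/2}\}.
\]
This $v$ satisfies \eqref{eq:v} with $d=p$. Lemma~\ref{lem:ols} gives \eqref{eq:decouple} with $S=\{1,\dots,p\}$ and $u^\circ=(\tau^2-v^2)_+^{1/2}\xi'$, where $\xi'$ is another independent standard normal vector.

\smallskip\noindent\textbf{Step 2: Replacing the residuals by fresh noise.}
Let $\Delta$ be the quantity inside the absolute value in (a) or (b). Its square is an average over two independent pseudo-samples, which use at most $2n$ distinct residuals. We can generate their indices by first drawing the pattern of coincidences and then labeling the distinct values by the initial entries of $I$. Hence $\E\Delta^2$ is the mean of a $[-1,1]$-valued function of $(S,u,\he_I)$. By \eqref{eq:decouple},
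\[
\E\Delta^2=\E\Delta_0^2+o(1),
\]
where $\Delta_0$ is defined like $\Delta$ with $(\hs,u,\he)$ replaced by $(|S|,u^\circ+v\xi_S,e)$.

Condition on $\mathcal H=\sigma(\bd Z,S,u^\circ,\xi)$. Then $\Delta_0$ is a mixture, over patterns, of U-statistics in $e_1,\dots,e_N$. Each has degree at most $n$ and a kernel bounded by one, and so has variance at most $n/N$ \citep{hoeffding}. By convexity, $\operatorname{Var}(\Delta_0|\mathcal H)\le n/N$. It remains to prove that $\E(\Delta_0|\mathcal H)\to0$ in probability, uniformly in $g$.

\smallskip\noindent\textbf{Step 3: The conditional mean.}
In (b), the resampled noise has law $f^{\otimes n}$ when drawn without replacement. Under smoothing, it has this law up to $o(1)$ in TV by Lemma~\ref{lem:smooth}. Lemma~\ref{lem:shift}(i) then gives $|\E(\Delta_0|\mathcal H)|\le C\|\bd Z(u^\circ+v\xi_S)\|+o(1)=o_\PP(1)$.

In (a), put $G(y)=\int g(y+x)f^{\otimes n}(x)\,dx$. Given $(S,u^\circ)$, apply Lemma~\ref{lem:hide} with $A=\bd Z_S$ to the function $g(\bd Zu^\circ+\cdot)$. This shows that
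\[
|\E(\Delta_0|\mathcal H)|\le|G(\bd Zu^\circ)-G(0)|+o_\PP(1).
\]
For the Lasso, the first term is at most $C\|\bd Zu^\circ\|=o_\PP(1)$. For least squares, Lemma~\ref{lem:shift}(ii) bounds its mean given $(\bd Z,\tau)$ by
\[
C\tau\|\bd Z\|_{\mathrm{op}}+C\tau^2\sqrt p\,\|\bd Z\|_{\mathrm{op}}^2=O_\PP\big(\sqrt{n/N}+n\sqrt p/N\big)=o_\PP(1).\qedhere
\]
\end{proof}

\section{Proofs of the Theorems}\label{s:thms}

Given $T$, take $g(x)=\I\{T(\bd Z\beta+x,\bd Y,\bd Z)\ge T(\bd X,\bd Y,\bd Z)\}$ and $F=\E^*g(\widetilde{\bd\epsilon})$. Given all the data, the number of pseudo-samples counted in $p_T$ is $\mathrm{Binomial}(M,F)$. The variable $V$ is distributed as the $\alpha(M+1)$th smallest of $M$ uniform variables. Taking it independent of the data, we obtain
\begin{equation}\label{eq:V}
\PP(p_T\le\alpha)=\PP(V>F),\qquad\PP(p_T^*\le\alpha)=\PP(V>\bar g).
\end{equation}
Changing either $V$ or $x$ by at most $\delta$, while keeping it nonnegative, changes $\min\{1,V/x\}$ by at most $\min\{1,\delta/V\}$. Moreover, $\sup_M\E\min\{1,\delta/V\}\to0$ as $\delta\to0$, because $V>0$ and $V\to\alpha$ in probability as $M\to\infty$. These two facts let us discard the $o_\PP(1)$ terms below, uniformly in $M$.

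\begin{proof}[Proof of Theorems~\ref{thm:lasso} and~\ref{thm:ols}(a)]
\textbf{Upper bound.} Proposition~\ref{prop:key}(a) and Lemma~\ref{lem:poisson} give, uniformly in $T$,
\begin{equation}\label{eq:F}
F\ge\E^*[g(\widetilde{\bd\epsilon})\I\{R\le\hs\}]=\pi(\hs)\,\bar g+o_\PP(1).
\end{equation}
Under $H_0$, $\PP(\bar g\le t)\le t$ for all $t\ge0$, and $\bar g$ is independent of $(\hs,V)$. By \eqref{eq:V},
\[
\PP(p_T\le\alpha)\le\E\min\{1,V/\pi(\hs)\}+o(1)=\E H(\pi(\hs))+o(1).
\]

\noindent\textbf{Lower bound.} Define
\[
\mathcal S(\bd Z)=\big\{\bd Z\theta+y:\ \theta\in\R^p,\ y\in\R^n,\ \|\theta\|_0+|\{y_1,\dots,y_n\}|<n\big\}.
\]
This is a finite union of proper subspaces, so $\bd X\notin\mathcal S(\bd Z)$ almost surely. Every pseudo-sample with $R>\hs$ belongs to it. Let $T=-1$ on $\mathcal S(\bd Z)$ and $T=e^{X_1}$ elsewhere. Then $g(\widetilde{\bd\epsilon})=0$ whenever $R>\hs$, so the inequality in \eqref{eq:F} is an equality. Also, $\bar g$ is exactly uniform. This statistic therefore attains the upper bound.

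\smallskip\noindent\textbf{Statistics that use $\hb$.} Given $R=0$, the indices are a sample without replacement. By Proposition~\ref{prop:key}(b), \eqref{eq:F} holds with $\hs$ replaced by $0$ even when $T$ depends on $\hb$. The upper bound $H(\pi(0))+o(1)$ follows as before. It is attained by the same construction, with $\mathcal S(\bd Z)$ replaced by the set of $x$ for which $x-\bd Z\hb$ has two equal entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ols}(b)]
If $N\gg n\sqrt p$, part (a) shows that $\Size\to\alpha$ exactly when $\pi(p)\to1$. Otherwise, pass to a subsequence on which $n\sqrt p/N\to c\in(0,\infty]$ and $p$ is either bounded or divergent.

If $p$ is bounded, then $N=O(n)$ and $R\to\infty$ in probability. The statistic built from $\mathcal S(\bd Z)$ then rejects with probability tending to one.

If $p\to\infty$, take $T=-Q(\bd X-\bd Z\beta)$, where $Q(x)=\|\bd Z^\top x\|^2/\|x\|^2$. The representation \eqref{eq:rep} holds for all $p<N$, and gives $\|u\|^2=(1+o_\PP(1))\sigma^2p/N$. Given the unlabeled data, rotate the covariates so that $u$ lies along the first axis. The columns $z_1,\dots,z_p$ of $\bd Z$ remain independent standard normal vectors. The arguments of $Q$ are
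\[
x_0=\bd\epsilon,\qquad x_m=\|u\|z_1+\he_{J^{(m)}},\quad m=1,\dots,M,
\]
and they are independent of $z_2,\dots,z_p$.

Since $\|\he-\bd\epsilon'\|^2=o_\PP(N)$, the law of large numbers gives $x_m^\top x_{m'}/n\to\sigma^2\I\{m=m'\}$ in probability. Conditionally on the $x_m$, the central limit theorem shows that the variables
\[
(2p)^{-1/2}\Big\{\sum_{l=2}^p(z_l^\top x_m)^2/\|x_m\|^2-p\Big\},\qquad m=0,\dots,M,
\]
converge jointly to independent standard normals. The remaining term $(z_1^\top x_m)^2/\|x_m\|^2$ is $O_\PP(1)$ for $m=0$. For $m\ge1$ it equals $(1+o_\PP(1))np/N$, because $z_1^\top x_m=\|u\|\|z_1\|^2+O_\PP(\sqrt n)$ and $np/N\to\infty$.

After standardization, each $Q(x_m)$ with $m\ge1$ is thus shifted upward by $c/\sqrt2$ relative to $Q(x_0)$. The test rejects when fewer than $\alpha(M+1)$ of them are at most $Q(x_0)$. This has probability $\alpha$ with no shift, so its limiting probability strictly exceeds $\alpha$.
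\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
In case (a), Lemma~\ref{lem:poisson} gives $\PP(R>\hs)\to0$. In all three cases, Proposition~\ref{prop:key} therefore gives $\sup_T\E|F-\bar g|\to0$. For fixed $M$ the density of $V$ is bounded, and the claim follows from \eqref{eq:V}.
\end{proof}

\end{document}
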